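# Cuts and one equation describe the single row facility layout polytope up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract** The distance polytope of the single row facility layout problem (SRFLP) is the convex hull of the distance vectors obtained by arranging $n$ facilities of given lengths on a line. We measure a relaxation by the factor by which the polytope must be dilated about its barycentre in order to contain it. We show that a Minkowski sum of $n$ cut polytopes, intersected with one hyperplane, has a factor bounded by an absolute constant, for all $n$ and all lengths. We then find the order of the factor for the main known relaxations, again for all lengths. It is $\Theta(n)$ for the triangle, clique and star inequalities, and $\Theta(\log n)$ once the rounded positive semidefinite inequalities are added. It is also $\Theta(\log n)$ for the standard semidefinite relaxations, and a matrix of order $n$ suffices to attain this. Finally, we give a randomised polynomial-time algorithm whose saving over a random layout is an $\Omega(1/\log n)$ fraction of the optimal saving. Up to constant factors, approximating this saving is equivalent to approximating quadratic programming in $\pm1$ variables.

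**Keywords** Facility layout · Polyhedral combinatorics · Cut polytope · Semidefinite programming · Approximation algorithms

**Mathematics Subject Classification** 90C57 · 90C22 · 68W25

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of $n\ge3$ facilities. Facility $i$ has a positive integer length $\ell_i$, and each pair $\{i,j\}$ has a weight $c_{ij}$. A *layout* $\pi$ places the facilities side by side on a line, and $d^\pi_{ij}$ is the resulting distance between the centres of $i$ and $j$. The SRFLP [21] is the problem of minimising $c\cdot d^\pi=\sum_{i<j}c_{ij}d^\pi_{ij}$. With unit lengths it is the weighted minimum linear arrangement problem (MinLA). We allow weights of either sign.

Amaral and Letchford [3] studied the *distance polytope* $P=P(n,\ell)$, the convex hull of the vectors $d^\pi$. They proved that its affine hull is given by

$$\sum_{i<j}\ell_i\ell_jd_{ij}=\frac16\Big(\ell(N)^3-\sum_{i\in N}\ell_i^3\Big),\tag{1}$$

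and they found five large families of valid inequalities. It is natural to ask how much of $P$ these families capture, and what is missing.

Equation (1) suggests how this should be measured. Take $\ell=(6,4,2)$ and let all three weights equal 3. Up to reflection there are three layouts, with costs 42, 48 and 54. Adding $10\ell_i\ell_j$ to each $c_{ij}$ changes the costs to 2442, 2448 and 2454. The problem is the same, but the worst layout is now within 0.5% of optimal. What has not changed is that the best layout saves 6 over the average.

Accordingly, let $\bar d$ be the mean of $d^\pi$ over all layouts. The *advantage* of a point $d$ is $c\cdot(\bar d-d)$, and $\operatorname{adv}(c)$ denotes the largest advantage of a layout. For a closed convex set $R\supseteq P$ on which (1) holds, put

$$\operatorname{dil}(R)=\inf\{\rho\ge1: R-\bar d\subseteq\rho\,(P-\bar d)\}.$$

By the separation theorem, $\operatorname{dil}(R)\le\rho$ if and only if, for every $c$, all points of $R$ have advantage at most $\rho\operatorname{adv}(c)$.

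Our main result (Theorem 2) is that $\operatorname{dil}(R_{\rm cut})$ is bounded by an absolute constant. Here $R_{\rm cut}$ consists of the solutions of (1) that have the form

$$d_{ij}=\frac{\ell_i+\ell_j}2+\sum_{k\ne i,j}\ell_k\delta^k_{ij},$$

where each $\delta^k$ lies in the cut polytope on $N\setminus\{k\}$. Nothing other than (1) links the vectors $\delta^k$. This result lets us determine the dilation factors below. Each entry holds for every length vector, and the relaxations are defined in Sect. 3.2.

| Relaxation (all include (1) and the trivial bounds) | Factor |
|---|---|
| Triangle, clique and star inequalities | $\Theta(n)$ |
| All inequalities of [3] | $\Theta(\log n)$ |
| One semidefinite constraint of order $n$ | $\Theta(\log n)$ |
| Semidefinite relaxations of [4, 5, 14] | $\Theta(\log n)$ |
| $R_{\rm cut}$ | $\Theta(1)$ |

The proof also gives a randomised polynomial-time algorithm that finds a layout of advantage $\Omega(\operatorname{adv}(c)/\log n)$. The constants that we obtain are large, and we have not tried to reduce them.

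Section 2 reviews earlier work. Section 3 expresses layouts in terms of cuts, and Sect. 4 proves the main result. Section 5 treats the known relaxations, Sect. 6 gives the algorithm, and Sect. 7 lists some open questions.

We number the facilities so that $\ell_1$ is the largest length, and write

$$L=\ell(N),\qquad N'=N\setminus\{1\},\qquad \Lambda=L-\ell_1,$$

where $\ell(S)=\sum_{i\in S}\ell_i$. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute unless we say otherwise. A *correlation matrix* is a positive semidefinite (psd) matrix with unit diagonal. For a symmetric matrix $a$ of order $m$ with zero diagonal, put

$$q_a(y)=\sum_{i<j}a_{ij}y_iy_j,\qquad Q(a)=\max_{y\in[-1,1]^m}q_a(y),\qquad \|a\|=\sum_{i<j}|a_{ij}|.$$

As $q_a$ is multilinear, its maximum is attained at a $\pm1$ vector. We call this maximisation problem MaxQP. Let $\operatorname{SDP}(a)$ be the maximum of $\sum_{i<j}a_{ij}X_{ij}$ over correlation matrices $X$. We will use the following elementary facts repeatedly.

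**Proposition 1** *We have $Q(a)\ge\|a\|/m$. If $z\in\{\pm1\}^m$ attains $Q(a)$, then the numbers $z_i(az)_i$ are non-negative and sum to $2Q(a)$. If $X$ attains $\operatorname{SDP}(a)$, then $\sum_ja_{ij}X_{ij}\ge0$ for each $i$.*

*Proof* The pairs can be partitioned into $m$ matchings, one of which has absolute weight at least $\|a\|/m$. Choose $z$ uniformly subject to $a_{ij}z_iz_j=|a_{ij}|$ on that matching. The other pairs contribute zero on average. The remaining claims hold because negating $z_i$, or row and column $i$ of $X$, cannot increase the objective. □

## 2 Literature review

One line of work concerns relaxations of the SRFLP.

- Amaral [2] gave a formulation in betweenness variables, whose polytope was studied by Sanjeevi and Kianfar [20]. The vectors $\delta^k$ above are these variables, grouped by the middle facility.
- Amaral and Letchford [3] worked with distances alone, and observed that $P$ lies in the cut cone (see [11]). For unit lengths, Letchford et al. [17] studied the sum of $P$ and that cone.
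- Anjos et al. [4] introduced a semidefinite relaxation with a matrix of order $\binom n2$. It was strengthened by Anjos and Vannelli [5] and by Hungerländer and Rendl [14].

A second line concerns guarantees.

- For MinLA with non-negative weights, the cost can be approximated within a factor $O(\sqrt{\log n}\log\log n)$ [7, 12]. Lower bounds for the underlying relaxation appear in [10]. As our example shows, a ratio of costs gives no guarantee on the advantage.
- Measures of quality that are invariant under a shift of the objective go back to Zemel [22].
- The closest precedent for our algorithm is due to Charikar et al. [8]. They approximate the advantage for the maximum acyclic subgraph problem within $O(\log n)$ by relating it to a cut problem. Layouts built from a cut were also used by Hassin and Rubinstein [13] for maximum linear arrangement.

The objective in [8] is a sum over pairs. Ours is a sum over triples, whose lengths may have very different scales. We know of no earlier logarithmic guarantee for the advantage in the SRFLP or in MinLA.

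We use the following published results on MaxQP.

**Theorem 1** *Let $a\neq0$ be a symmetric matrix of order $m$ with zero diagonal.*

(a) [9, 18, 19] $\operatorname{SDP}(a)=O(\log m)\,Q(a)$.

(b) [1] *For each $m\ge2$ there is such an $a$ with $\operatorname{SDP}(a)=\Omega(\log m)\,Q(a)$.*

(c) [9] *A randomised polynomial-time algorithm finds, with high probability, a $\pm1$ vector $z$ with $q_a(z)\ge Q(a)/\alpha$, where $\alpha=O(\log(2\|a\|/Q(a)))=O(\log m)$.*

(d) [6] *For some $\kappa>0$, MaxQP has no polynomial-time $O(\log^\kappa m)$-approximation unless NP has quasi-polynomial-time algorithms.*

## 3 Distance polytopes and cuts

### 3.1 Pivot matrices

Given a layout, let $s_{ik}$ equal $1$ if $i$ is to the right of $k$, $-1$ if it is to the left, and $0$ if $i=k$. Write $s^k=(s_{ik})_{i\in N}$. Facility $k$ lies between $i$ and $j$ exactly when $s_{ik}s_{jk}=-1$. Hence

$$d_{ij}=\frac{\ell_i+\ell_j}2+\sum_{k\neq i,j}\ell_k\,\frac{1-X^k_{ij}}2,\tag{2}$$

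where $X^k=s^k(s^k)^T$.

More generally, a *pivot matrix* $X^k$ is a symmetric matrix with entries in $[-1,1]$, whose $k$th row is zero and whose other diagonal entries equal 1. Any family $X^1,\dots,X^n$ of pivot matrices *generates* a point $d$ through (2).

For any vector $d$, define the matrix $M(d)$ by $M_{ii}=L-\ell_i$ and $M_{ij}=L-2d_{ij}$ for $i\ne j$. Then (2) says that

$$M(d)=\sum_{k\in N}\ell_kX^k.$$

In a uniformly random layout, $s_{ik}s_{jk}$ has mean $1/3$ for distinct $i,j,k$. So $\bar d_{ij}=L/3+(\ell_i+\ell_j)/6$.

It is convenient to work with twice the advantage, which we call the *gain*, $G(d)=2c\cdot(\bar d-d)$. With $c_i=\sum_{j\ne i}c_{ij}$, we have

$$G(d)=\sum_{i<j}c_{ij}M_{ij}-\frac L3\sum_{i<j}c_{ij}+\frac13\sum_i\ell_ic_i.\tag{3}$$

If $d$ is generated by pivot matrices, then also

$$G(d)=\sum_{i<j}\ \sum_{k\ne i,j}c_{ij}\ell_k\Big(X^k_{ij}-\frac13\Big).\tag{4}$$

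On the hyperplane (1), the gain is unchanged when a multiple of $(\ell_i\ell_j)$ is added to $c$.

### 3.2 Inequalities and relaxations

The *trivial bounds* are $|M_{ij}|\le L-\ell_i-\ell_j$ for $i\ne j$. Apart from the triangle inequalities on $d$, we need the following three families from [3].

- The *clique* inequalities. For $S\subset N$,
$$\sum_{\{i,j\}\subset S}\ell_i\ell_jd_{ij}\ge\frac16\Big(\ell(S)^3-\sum_{i\in S}\ell_i^3\Big).$$
- The *star* inequalities. For $i\notin S$,
$$\sum_{j\in S}\ell_jd_{ij}\ge\frac{\ell(S)^2+\gamma(S)^2}4+\frac{\ell_i\ell(S)}2,$$
where $\gamma(S)$ is the minimum of $|\sum_{j\in S}\pm\ell_j|$ over all choices of signs. Choosing signs greedily shows that $\gamma(S)\le\max_{j\in S}\ell_j$.
- The *rounded psd* inequalities. For $b\in\mathbb Z^n$ and $\sigma=\sum_ib_i$,
$$\sum_{i<j}b_ib_jd_{ij}\le\frac12\sum_k\Big\lfloor\frac{\sigma^2-b_k^2}2\Big\rfloor\ell_k.$$

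Since $b^TM(d)b=L\sigma^2-\sum_k\ell_kb_k^2-4\sum_{i<j}b_ib_jd_{ij}$, the last inequality is equivalent to

$$b^TM(d)b\ \ge\sum_{k:\ \sigma-b_k\text{ odd}}\ell_k.\tag{5}$$

The other two families in [3], the hypermetric and the strengthened pure negative-type inequalities, are implied by (5).

We consider the following relaxations. Each includes (1) and the trivial bounds.

- $R_{\rm lin}$ is given by the triangle, clique and star inequalities.
- $R_{\rm all}$ is given by these together with (5).
- $R_{\rm psd}$ is given by $M(d)\succeq0$. By (5), it contains $R_{\rm all}$.
- $R_{\rm cut}$ consists of the points generated by matrices $X^k\in\operatorname{conv}\{zz^T:z_k=0,\ z_i=\pm1\ (i\ne k)\}$. Putting $\delta^k_{ij}=(1-X^k_{ij})/2$ recovers the definition in Sect. 1.
- $R^p$, for a fixed $p\ge4$, uses a psd matrix $Z$ indexed by the ordered pairs of distinct facilities. For every set $T$ of at most $p$ facilities, the submatrix on the pairs within $T$ must be a convex combination of the matrices $(s_{ab}s_{ef})$ of layouts of $T$. The point $d$ is generated by $X^k_{ij}=Z_{ik,jk}$.

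**Lemma 1** *Let $d$ be generated by pivot matrices that satisfy*

$$X^k_{ij}+X^i_{jk}+X^j_{ik}=1\qquad(i,j,k\text{ distinct}).\tag{6}$$

*Then $d$ satisfies (1), the trivial bounds and the clique inequalities. If all the matrices are entrywise non-negative, then it also satisfies the star inequalities.*

*Proof* The bounds are immediate. Substitute (2) into the left-hand side of the clique inequality. By (6), each triple in $S$ contributes $\ell_i\ell_j\ell_k$. Together with the terms $\ell_i\ell_j(\ell_i+\ell_j)/2$, these contributions sum to the right-hand side. The terms with $k\notin S$ are non-negative. They are absent when $S=N$, which gives (1).

In the star inequality, discard the terms of (2) with $k\notin S$ and apply (6). The left-hand side is then at least

$$\frac{\ell_i\ell(S)}2+\frac12\sum_{j\in S}\ell_j^2+\sum_{\{j,k\}\subset S}\ell_j\ell_k\frac{1+X^i_{jk}}2=\frac{\ell_i\ell(S)}2+\frac{\ell(S)^2}4+\frac14\sum_{j,k\in S}\ell_j\ell_kX^i_{jk}.$$

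If $X^i\ge0$, the last sum is at least $\sum_{j\in S}\ell_j^2\ge\gamma(S)^2$. □

The relaxations of [4, 5, 14] impose $Z\succeq0$, a unit diagonal and (6). Their further inequalities each involve at most six facilities. The first-order variables of [14] can be set to zero, since layouts may be reflected. So, in the space of distances, all three contain $R^6$. By Lemma 1, all three are contained in $R_{\rm psd}$.

### 3.3 A cut polytope as a face

The next result explains why we settle for an approximate description of $P$. It uses V-shaped sequences, whose link with quadratic 0–1 programming is known in scheduling [16].

**Proposition 2** *For every $\ell$, the polytope $P(n,\ell)$ has a face that is affinely isomorphic to the cut polytope on $n-1$ nodes.*

*Proof* By the proof of Lemma 1, a layout is tight for a clique inequality exactly when $S$ is consecutive. Consider the face on which this holds for $S=\{1,\dots,j\}$, for all $2\le j<n$. Its layouts are obtained by adding $2,\dots,n$ in turn at the left end ($z_j=-1$) or the right end ($z_j=1$). For $i<j$,

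$$M_{ij}=\sum_{k<i}\ell_k\,z_iz_j-\sum_{i<k<j}\ell_k\,z_kz_j+\sum_{k>j}\ell_k .$$

This is an affine function of $(z_iz_j)_{2\le i<j\le n}$. For fixed $j$, the equations with $i=j-1,\dots,2$ form a triangular system with non-zero diagonal. So the map is injective. □

By [15], it follows that every linear extended formulation of $P(n,\ell)$ has at least $1.5^{\,n-2}$ inequalities.

### 3.4 Two-block layouts

A vector $z$ of signs defines a random *two-block layout*. The facilities with $z_i=-1$ come first and the others follow, each block being in uniformly random order.

**Lemma 2** *In a two-block layout, for distinct indices,*

$$\mathbb E\,s_{ik}=\frac{z_i-z_k}2,\qquad \mathbb E\,s_{ik}s_{jk}=\frac13+\frac{2z_iz_j-z_iz_k-z_jz_k}6,\qquad \mathbb E\,s_{ab}s_{ef}=\frac{(z_a-z_b)(z_e-z_f)}4.$$

*Proof* The first formula is clear. The third follows from it, because disjoint pairs are ordered independently. In the second, both sides equal $1/3$ if the three signs agree, $1$ if $z_i=z_j\ne z_k$, and $0$ if $z_i\ne z_j$. □

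These formulae are multilinear. So they remain true, with $y$ in place of $z$, when the signs are drawn independently with means $y_i\in[-1,1]$.

## 4 An approximate description

By adding a multiple of $(\ell_i\ell_j)$, we assume throughout this section that

$$\sum_{i<j}c_{ij}=0.\tag{7}$$

Let $c'$ be the restriction of $c$ to $N'$, and put $Q=Q(c)$, $Q'=Q(c')$ and $q'=q_{c'}$. Until Sect. 4.4, vectors and sums are indexed by $N'$. Define

$$h_j=c_{1j},\qquad H=\sum_jh_j,\qquad r_i=\sum_{j}c'_{ij},\qquad t(y)=\sum_j\ell_jy_j .$$

By (7), we have $q'(\mathbf 1)=-H$ and $\sum_ir_i=-2H$.

Our aim is to show that two simple kinds of random layout have gain $\Omega(LQ'+\Lambda Q)$. The difficulty is that $q'$ can take negative values far larger in size than $Q'$. Error terms therefore cannot be bounded by the maximum of $|q'|$. We will either cancel them exactly or control them by Proposition 1.

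### 4.1 Two families of random layouts

Given $y\in[-1,1]^{N'}$, draw independent signs with means $y$ and form the two-block layout of $N'$. Let $f_{\rm end}(y)$ be the expected gain when facility 1 is then placed at the far left. Let $f_{\rm mid}(y)$ be the expected gain when it is placed between the blocks. Let $\Gamma$ be the larger of the maxima of these two functions. Clearly

$$\Gamma\le2\operatorname{adv}(c).\tag{8}$$

Put $\lambda=\sum_j\ell_jh_j-(\Lambda+2\ell_1)H$ and

$$A(y)=\sum_{i<j}c_{ij}\sum_{k\ne i,j}\ell_k(2y_iy_j-y_iy_k-y_jy_k).$$

Thus $A$ is a multilinear quadratic form with $A(\mathbf 1)=0$. The inner sum equals

$$(2\Lambda-\ell_i-\ell_j)y_iy_j-(y_i+y_j)t(y)+\ell_iy_i^2+\ell_jy_j^2,$$

and so

$$A(y)=\sum_i(\Lambda-\ell_i)y_i(c'y)_i-t(y)\,r\cdot y+\sum_i\ell_ir_iy_i^2.\tag{9}$$

**Lemma 3** *We have*

$$f_{\rm end}(y)=\frac\lambda3+\frac{A(y)}6+\frac{Ht(y)-\Lambda\,h\cdot y}2,\tag{10}$$

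$$f_{\rm mid}(y)=-\frac\lambda6+\frac{A(y)}6+\ell_1q'(y)-\frac{t(y)\,h\cdot y}2+\frac12\sum_j\ell_jh_jy_j^2.\tag{11}$$

*Proof* We use (4) and Lemma 2. In both families, the triples inside $N'$ contribute $A(y)/6$.

When facility 1 is at the far left, $X^1_{ij}=1$ and $\mathbb E X^k_{1j}=(y_k-y_j)/2$. The remaining triples therefore contribute

$$-\frac23\ell_1H+\sum_jh_j\Big(\frac{t(y)-\Lambda y_j}2-\frac{\Lambda-\ell_j}3\Big).$$

When it is between the blocks, $\mathbb EX^1_{ij}=y_iy_j$ and $\mathbb EX^k_{1j}=(1-y_jy_k)/2$. They then contribute

$$\ell_1\Big(q'(y)+\frac H3\Big)+\sum_jh_j\Big(\frac{\Lambda-\ell_j}6-\frac{y_j(t(y)-\ell_jy_j)}2\Big).$$

Collecting terms gives (10) and (11). □

### 4.2 Bounds on the lower-order terms

**Lemma 4** *We have $\Gamma\ge0$, $|\lambda|\le6\Gamma$, $L|H|\le12\Gamma$, and $\Lambda|h_j|\le12\Gamma$ for each $j$.*

*Proof* Setting $y=0$ gives $\lambda/3\le\Gamma$ and $-\lambda/6\le\Gamma$, which proves the first two claims. Setting $y=\pm e_j$ in (10), and noting that $A(e_j)=0$, gives

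$$|\ell_jH-\Lambda h_j|\le2(\Gamma-\lambda/3)\le6\Gamma.\tag{12}$$

Multiply by $\ell_j/\Lambda$ and sum over $j$. This shows that $\sum_j\ell_jh_j$ is within $6\Gamma$ of $H\sum_j\ell_j^2/\Lambda$. By the definition of $\lambda$,

$$\Big(\Lambda+2\ell_1-\frac1\Lambda\sum_j\ell_j^2\Big)|H|\le12\Gamma .$$

The bracket is at least $L$, because $\ell_j\le\ell_1$. The last claim now follows from (12), since $\ell_j\le L/2$. □

Next we combine the two families so as to remove the product $t(y)\,h\cdot y$. Define

$$K(y)=A(y)+3\ell_1q'(y).$$

**Lemma 5** *For all $y\in[-1,1]^{N'}$ we have $K(y)\le45\Gamma$.*

*Proof* As $K(y)=K(-y)$, we may assume that $h\cdot y\le0$. Since $|t(y)|\le\Lambda$, we then have $-\Lambda\,h\cdot y-t(y)\,h\cdot y\ge0$. Adding (10) and (11) and using Lemma 4, we obtain

$$2\Gamma\ge\frac\lambda6+\frac{K(y)}3-\frac{\Lambda|H|}2-\frac12\sum_j\ell_j|h_j|\ge\frac{K(y)}3-13\Gamma.\qquad\square$$

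By (9), $K(y)=\sum_{i<j}K_{ij}y_iy_j$, where

$$K_{ij}=(2\Lambda+3\ell_1-\ell_i-\ell_j)c_{ij}-\ell_ir_j-\ell_jr_i.\tag{13}$$

We have $K(\mathbf 1)=-3\ell_1H$. Since $\sum_jr_j=-2H$, the row sums $K_i=\sum_{j\ne i}K_{ij}$ are

$$K_i=(\Lambda+3\ell_1+\ell_i)r_i-\sum_j\ell_jc'_{ij}+2\ell_iH.\tag{14}$$

**Lemma 6** *With $\rho=\max_i|r_i|$, we have $L\rho=O(\Gamma)$.*

*Proof* Lemma 5, applied to $y=e_i\pm e_j$, gives $|K_{ij}|\le45\Gamma$. Since $\ell_i,\ell_j\le\ell_1$, equation (13) gives $2\Lambda|c_{ij}|\le45\Gamma+2\ell_1\rho$. Hence, for each $i$,

$$\Big|\sum_j\ell_jc'_{ij}\Big|\le\ell_1\rho+O(\Gamma).$$

Now let $y_i=\pm1$, and let all other entries of $y$ be $1/2$. Then $K(y)=\pm K_i/2+(K(\mathbf1)-K_i)/4$. By Lemmas 4 and 5, the two choices of sign give $|K_i|=O(\Gamma)$.

Finally, apply (14) to an index $i$ with $|r_i|=\rho$. This yields $(\Lambda+3\ell_1)\rho\le\ell_1\rho+O(\Gamma)$, as required. □

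### 4.3 Bounds on the two quadratic programs

**Proposition 3** $LQ'=O(\Gamma)$.

*Proof* Let $z\in\{\pm1\}^{N'}$ attain $Q'$, and put $g=c'z$. By Proposition 1, $z_ig_i=|g_i|$ and $\sum_i|g_i|=2Q'$. From (9) and Lemma 6,

$$K(z)=(2\Lambda+3\ell_1)Q'-\sum_i\ell_i|g_i|-t(z)\,r\cdot z+O(\Gamma).$$

The term $t(z)\,r\cdot z$ can be as large as the leading one, so we shift $z$ to cancel it. From (14) and Lemmas 4 and 6,

$$\sum_iz_iK_i=(\Lambda+3\ell_1)\,r\cdot z-\sum_i\ell_ig_i+O(\Gamma).$$

Put $\beta=t(z)/(\Lambda+3\ell_1)$. Then $|\beta|\le1$ and $\ell_1|\beta|\le\Lambda/3$. We obtain

$$\begin{aligned}K(z+\beta\mathbf1)&=K(z)+\beta\sum_iz_iK_i+\beta^2K(\mathbf1)\\&=(2\Lambda+3\ell_1)Q'-\sum_i\ell_i(|g_i|+\beta g_i)+O(\Gamma)\\&\ge\big(2\Lambda+3\ell_1-2\ell_1(1+|\beta|)\big)Q'-O(\Gamma)\\&\ge LQ'-O(\Gamma).\end{aligned}$$

On the other hand, $(z+\beta\mathbf1)/2$ lies in $[-1,1]^{N'}$. So the left-hand side is at most $180\Gamma$, by Lemma 5. □

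**Proposition 4** $\Lambda Q=O(\Gamma)$.

*Proof* Take a $\pm1$ maximiser of $q_c$ whose first entry is $1$, and let $z$ be its restriction to $N'$. Then $Q=q'(z)+h\cdot z$, and so $h\cdot z\ge Q-Q'$.

Put $u=c'z+h$. Proposition 1 gives

$$z_iu_i=|u_i|,\qquad h\cdot z+\sum_i|u_i|=2Q .$$

Substitute $c'z=u-h$ and $r\cdot z=\sum_iu_i-H$ into (9). By Lemmas 4 and 6,

$$A(z)=\sum_i(\Lambda-\ell_i)|u_i|-\Lambda\,h\cdot z-t(z)\sum_iu_i+O(\Gamma)\ge-2\Lambda Q-O(\Gamma).$$

Now (10) gives

$$\Gamma\ge f_{\rm end}(-z)\ge-\frac{\Lambda Q}3+\frac{\Lambda(Q-Q')}2-O(\Gamma).$$

Therefore $\Lambda Q\le3\Lambda Q'+O(\Gamma)$, and Proposition 3 completes the proof. □

### 4.4 The main theorem

We have $c_1=H$, and $c_i=r_i+h_i$ for $i\in N'$. So Lemmas 4 and 6 give $\sum_{i\in N}\ell_i|c_i|=O(\Gamma)$. By (3) and (7), every vector $d$ satisfies

$$G(d)=\sum_{i<j}c_{ij}M_{ij}+O(\Gamma).\tag{15}$$

**Theorem 2** *There is an absolute constant $C$ such that, for all $n\ge3$ and all $\ell$,*

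$$P(n,\ell)\ \subseteq\ R_{\rm cut}\ \subseteq\ \bar d+C\,\big(P(n,\ell)-\bar d\big).$$

*Moreover, $\Gamma\le2\operatorname{adv}(c)\le C\,\Gamma$ for every $c$.*

*Proof* The first inclusion follows from (2). Let $d\in R_{\rm cut}$ be generated by $X^1,\dots,X^n$. Then $\sum_{i<j}c_{ij}X^k_{ij}$ is at most $Q'$ for $k=1$, and at most $Q$ for every other $k$. By (15) and Propositions 3 and 4,

$$G(d)\le\ell_1Q'+\Lambda Q+O(\Gamma)=O(\Gamma).$$

The normalisation (7) does not affect gains on the hyperplane (1), so this holds for every $c$. Together with (8), it proves both claims. □

## 5 The strength of known relaxations

### 5.1 Upper bounds

**Proposition 5** *We have $\operatorname{dil}(R_{\rm psd})=O(\log n)$ and $\operatorname{dil}(R_{\rm lin})=O(n)$.*

*Proof* Assume (7), and let $d\in R_{\rm psd}$. Note that $M_{11}=\Lambda$. Let $y$ be the first column of $M(d)$ divided by $\Lambda$. The trivial bounds give $y\in[-1,1]^N$.

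The Schur complement $Y=M(d)-\Lambda yy^T$ is psd, has a zero first row, and has diagonal entries at most $L$. Raising the diagonal of $Y/L$ to 1 gives a correlation matrix. Hence

$$\sum_{i<j}c_{ij}M_{ij}=\Lambda q_c(y)+\sum_{i<j}c_{ij}Y_{ij}\le\Lambda Q+L\operatorname{SDP}(c').$$

By Theorem 1(a) and Propositions 3 and 4, this is $O(\Gamma\log n)$.

For $d\in R_{\rm lin}$, the trivial bounds and Proposition 1 give

$$\sum_{i<j}c_{ij}M_{ij}\le L\|c'\|+\Lambda\sum_j|h_j|\le nLQ'+\Lambda\sum_j|h_j|.$$

This is $O(n\Gamma)$, by Proposition 3 and Lemma 4. In both cases, (15) and (8) finish the proof. □

### 5.2 A family of fractional points

Let $X$ be a symmetric matrix of order $n$ with entries in $[-1,1]$, and let $0<\eta\le1$. We substitute $\eta X_{ij}$ for $z_iz_j$ in Lemma 2. That is, we let $d(X,\eta)$ be generated by the pivot matrices with

$$X^k_{ij}=\frac13+\frac\eta6\,(2X_{ij}-X_{ik}-X_{jk})\qquad(i,j,k\text{ distinct}).\tag{16}$$

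These matrices satisfy (6).

**Lemma 7** *If $\eta\le1/3$, then $d(X,\eta)\in R_{\rm lin}$. If, in addition, $X$ is a correlation matrix, then $d(X,\eta)\in R_{\rm all}$.*

*Proof* The entries (16) lie in $[1/9,5/9]$. So Lemma 1 gives everything in $R_{\rm lin}$ except the triangle inequalities.

Consider $d_{ij}\le d_{ie}+d_{ej}$. The numbers $(1-X^k_{ij})/2$ lie in $[2/9,4/9]$, so the terms of (2) with $k\notin\{i,j,e\}$ satisfy the inequality separately. The term with $k=e$ on the left is at most $\ell_e$, and the half-lengths on the right exceed those on the left by exactly $\ell_e$. The remaining terms on the right are non-negative.

Now let $X_{ij}=v_i\cdot v_j$ for unit vectors $v_i$. On $N\setminus\{k\}$, the matrix with entries

$$\frac14+\frac13\Big(v_i-\frac{v_k}2\Big)\cdot\Big(v_j-\frac{v_k}2\Big)$$

is psd and has diagonal entries at most 1. Off the diagonal, it agrees with (16) for $\eta=1$. It follows that, for all $\eta$,

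$$b^TX^kb\ge(1-\eta)\Big(\frac13(\sigma-b_k)^2+\frac23\sum_{i\ne k}b_i^2\Big)\ge0.$$

Suppose that $b$ is integral and $\sigma-b_k$ is odd. Then $\sum_{i\ne k}b_i^2$ is odd. If it equals 1, then $b^TX^kb=1$. Otherwise $b^TX^kb\ge\frac23\cdot\frac73>1$. Multiplying by $\ell_k$ and summing over $k$ gives (5). □

**Lemma 8** *If $X$ is a correlation matrix, $p\ge4$ and $\eta\le1/\binom p2$, then $d(X,\eta)\in R^p$.*

*Proof* Put $Z_{ab,ab}=1$ and $Z_{ik,jk}=X^k_{ij}$. For disjoint pairs, put

$$Z_{ab,ef}=\frac\eta4(X_{ae}-X_{af}-X_{be}+X_{bf}).$$

Extend $Z$ by requiring that reversing either pair changes the sign.

Let $|T|\le p$. Select the pair $\{i,j\}\subset T$ with probability $\eta|X_{ij}|$, and no pair with the remaining probability. Draw $z\in\{\pm1\}^T$ uniformly, subject to $z_iz_j=\operatorname{sign}X_{ij}$ for the selected pair. Then $\mathbb Ez_iz_j=\eta X_{ij}$ for all pairs in $T$. By Lemma 2, the resulting two-block layout realises $Z$ on $T$.

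It remains to prove that $Z\succeq0$. Let $w$ be an antisymmetric matrix, and put $\omega=\sum_{a<b}w_{ab}^2$ and $D_k=\sum_iw_{ik}$. Write

$$\sum_{a<b}\sum_{e<f}w_{ab}w_{ef}Z_{ab,ef}=F_0+\eta F_1,$$

where $F_0$ and $F_1$ do not depend on $\eta$. Then

$$F_0=\omega+\frac13\sum_k\sum_{i\ne j}w_{ik}w_{jk}=\frac13\Big(\omega+\sum_kD_k^2\Big).$$

Let $X_{ij}=v_i\cdot v_j$. Comparing coefficients for equal, overlapping and disjoint pairs gives

$$F_1=\frac14\Big|\sum_{a<b}w_{ab}(v_a-v_b)\Big|^2-\sum_{a<b}w_{ab}^2\frac{1-X_{ab}}2+\frac1{12}\sum_k\sum_{i\ne j}w_{ik}w_{jk}(X_{ij}+X_{ik}+X_{jk}-3).$$

In the last inner sum, the omitted terms with $i=j$ are non-positive. With $u_k=\sum_iw_{ik}v_i$, that sum is therefore at least

$$|u_k|^2+2D_k\,u_k\cdot v_k-3D_k^2\ge-4D_k^2 .$$

Thus $F_1\ge-\omega-\frac13\sum_kD_k^2$. Since $\eta\le1/3$, we get $F_0+\eta F_1\ge0$. □

### 5.3 Lower bounds

Let $a$ be a symmetric matrix with zero diagonal, of order $m\le(n-1)/2$. Choose distinct facilities $u^+,u^-\in N'$ for $u=1,\dots,m$. Define the *doubling* $c$ of $a$ by

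$$c_{u^+v^+}=c_{u^-v^-}=a_{uv},\qquad c_{u^+v^-}=-a_{uv}\qquad(u\ne v),$$

with all other weights zero. Every row sum $c_i$ is zero. Also $q_c(y)=4q_a(y')$, where $y'_u=(y_{u^+}-y_{u^-})/2$. Hence $Q(c)=4Q(a)$. Assigning opposite unit vectors to $u^+$ and $u^-$ shows that $\operatorname{SDP}(c)\ge4\operatorname{SDP}(a)$.

**Lemma 9** *Let $c$ be a doubling. Every layout satisfies*

$$G(d^\pi)=\sum_k\ell_kq_c(s^k)\le LQ(c).$$

*If $\sum_jc_{ij}X_{ij}\ge0$ for all $i$, then*

$$G(d(X,\eta))\ge\frac{\eta L}6\sum_{i<j}c_{ij}X_{ij}.$$

*Proof* The first claim follows from (3), as the row sums vanish. For the second, put $B_i=\sum_{k\ne i}\ell_kX_{ik}$. Then

$$\sum_{k\ne i,j}\ell_k(2X_{ij}-X_{ik}-X_{jk})=(2L-\ell_i-\ell_j)X_{ij}-B_i-B_j .$$

In (4), the terms $B_i$ cancel because $c_i=0$. This leaves

$$G(d(X,\eta))=\frac\eta6\sum_i(L-\ell_i)\sum_jc_{ij}X_{ij}.$$

The first row of $c$ is zero, and $L-\ell_i\ge L/2$ for $i\ne1$. □

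**Theorem 3** *For all $n\ge3$ and all $\ell$:*

(a) $\operatorname{dil}(R_{\rm lin})=\Theta(n)$.

(b) *For fixed $p\ge4$, every closed convex set $R$ with $R_{\rm all}\cap R^p\subseteq R\subseteq R_{\rm psd}$ has $\operatorname{dil}(R)=\Theta(\log n)$. The constant in the lower bound depends only on $p$.*

*Part (b) applies to $R_{\rm all}$, to $R_{\rm psd}$ and to the relaxations of* [4, 5, 14].

*Proof* The upper bounds are Proposition 5. For the lower bounds we may assume that $n\ge5$. Put $m=\lfloor(n-1)/2\rfloor$.

(a) Let $a_{uv}=-1$ for all $u\ne v$. For $\pm1$ vectors, $q_a(z)=(m-(\sum_uz_u)^2)/2\le m/2$. So, for the doubling $c$, layouts have gain at most $2mL$. Take $X=c$ and $\eta=1/3$. By Lemmas 7 and 9, the point $d(X,\eta)$ lies in $R_{\rm lin}$ and has gain at least $L\|c\|/18=Lm(m-1)/9$.

(b) Let $c$ be the doubling of the matrix in Theorem 1(b). Let $X$ attain $\operatorname{SDP}(c)$, and put $\eta=1/\binom p2$. By Lemmas 7 and 8, $d(X,\eta)\in R$. By Proposition 1 and Lemma 9, its gain is at least

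$$\eta L\operatorname{SDP}(c)/6=\Omega(\eta\log n)\,LQ(c).$$

Layouts have gain at most $LQ(c)$. □

The rounded psd inequalities do not always define facets, yet they were found to be useful in [3]. Theorem 3 gives a possible explanation: they reduce the dilation factor from linear to logarithmic.

## 6 An approximation algorithm

**Theorem 4** *Let $\alpha\ge1$.*

(a) *Two calls to an $\alpha$-approximation algorithm for MaxQP on $n$ variables, and polynomial additional time, suffice to find a layout of advantage $\Omega(\operatorname{adv}(c)/\alpha)$.*

(b) *Given a MaxQP instance on $m$ variables and any $2m+1$ lengths, one can compute non-negative weights $c$ with the following property. From any layout of advantage at least $\operatorname{adv}(c)/\alpha$, a $6\alpha$-approximate MaxQP solution can be found. Both steps take polynomial time.*

*Proof* (a) Let $f$ be $f_{\rm end}$ or $f_{\rm mid}$. Then $f-f(0)$ is a multilinear polynomial of degree at most two in $n-1$ variables. Multiplying its linear terms by one new variable gives a MaxQP instance with the same maximum. One call therefore yields a sign vector $z$ with

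$$f(z)\ge f(0)+(\max f-f(0))/\alpha .$$

Let $V$ be the better of the two values obtained, and now let $f$ be a function whose maximum is $\Gamma$. If $f(0)\ge0$, then $V\ge\Gamma/\alpha$. Otherwise write $f(0)=-b<0$. The two values at zero are $\lambda/3$ and $-\lambda/6$, so the other one is at least $b/2$. Thus $V\ge b/2$ and $V\ge\Gamma/\alpha-b$, which gives $V\ge\Gamma/(3\alpha)$. By Theorem 2, $V=\Omega(\operatorname{adv}(c)/\alpha)$.

To obtain a layout of gain at least $V$, fix the order within the blocks from left to right by the method of conditional expectations. By (4), these expectations can be computed one triple at a time.

(b) Let $c$ be the doubling of the given matrix $a$, and let $z$ attain $Q(c)$. By Lemma 2, $d(zz^T,1)$ is the mean of a two-block layout, so it lies in $P$. Proposition 1 and Lemma 9 then give $2\operatorname{adv}(c)\ge LQ(c)/6$.

By Lemma 9 again, a layout as in the statement has some $k$ with $q_c(s^k)\ge Q(c)/(6\alpha)$. This gives $y'\in[-1,1]^m$ with $q_a(y')\ge Q(a)/(6\alpha)$. By multilinearity, $y'$ can be rounded without loss. Finally, adding a multiple of $(\ell_i\ell_j)$ makes $c$ non-negative and changes no advantage. □

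**Corollary 1** *For arbitrary lengths and rational weights, a randomised polynomial-time algorithm finds, with high probability, a layout of advantage $\Omega(\operatorname{adv}(c)/\log n)$. If $c\ge0$ and the optimal cost is $(1-\varepsilon)\,c\cdot\bar d$ with $\varepsilon>0$, then the cost of this layout is also at most*

$$\Big(1-\Omega\Big(\frac{\varepsilon}{\log(2/\varepsilon)}\Big)\Big)\,c\cdot\bar d .$$

*Proof* The first claim combines Theorems 1(c) and 4(a).

For the second, note that $\Gamma=\Omega(\varepsilon\,c\cdot\bar d)$, and let $f$ attain $\Gamma$. If $f(0)\ge\Gamma/2$, then $V\ge\Gamma/2$ and we are done. Otherwise the MaxQP instance for $f$ has optimum at least $\Gamma/2$. By (4), applied to the original weights, its coefficients have absolute sum $O(L\|c\|)$. This is $O(c\cdot\bar d)$, since $\bar d_{ij}\ge L/3$. So Theorem 1(c) gives $\alpha=O(\log(2/\varepsilon))$ for this call. That is the only call whose ratio is used in the proof of Theorem 4(a). □

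Theorems 1(d) and 4(b) give a limit on further improvement.

**Corollary 2** *Unless NP has quasi-polynomial-time algorithms, there is a $\kappa>0$ such that no polynomial-time algorithm always finds a layout of advantage $\Omega(\operatorname{adv}(c)/\log^\kappa n)$. This holds even for unit lengths and non-negative weights.*

## 7 Concluding remarks

Up to a bounded dilation about its barycentre, the distance polytope is determined by cut polytopes and equation (1), whatever the lengths. On this scale, the inequalities of [3] and the much larger semidefinite relaxations of [4, 5, 14] have the same worst-case order as a single psd constraint of order $n$. These are worst-case statements about advantage. They do not bound the ratio of costs, and the constant factors that they ignore matter in computation.

Several questions remain. First, the best constant in Theorem 2 is unknown, and we expect it to be far smaller than the one our proof gives. Second, $R_{\rm psd}$ has only $O(n^2)$ variables, so it would be worth testing on instances that are too large for the lifted relaxations. Third, one could ask whether layouts on a circle or a grid admit a similar description.
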